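\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\bM}{[\![M]\!]}
\newcommand{\bN}{[\![N]\!]}

\begin{document}

\title{Nonlocal crowd aversion without convexity:\\ a sufficient maximum principle and its sharp error in finite crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a sufficient maximum principle for the pedestrian model of Aurell and Djehiche (2018) in which the aversion kernel need not be positive definite. Its Fourier transform only has to stay above $-\delta(1+|\xi|^2)$ for a small $\delta$, which admits the normalized indicator of a ball of small radius $r$. We assume bounded controls and drift, uniformly elliptic noise, independent initial positions with bounded densities, and quadratic growth of the Hamiltonian from its minimum. The resulting feedback is then also optimal for $N$ pedestrians, against all strategies with full information, up to an error of order $1/N$ on the line, $N^{-1}\log(1+\min\{N,1/r\})$ in the plane, and $\min\{r^{2-d}/N,\,N^{-1/(d-1)}\}$ in dimension $d\ge3$. No relation between $N$ and $r$ is imposed, and an example shows that these orders are sharp. The results extend to Nash equilibria between several crowds whose mutual aversion need not be symmetric.

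\medskip
\noindent\textbf{MSC 49N80, 49K45, 60H30, 60K35, 93E20}

\noindent\textbf{Keywords: crowd aversion, maximum principle, mean-field type control, mean-field type game, rate of convergence, relative entropy}
\end{abstract}

\section{Introduction}

A pedestrian reacts to the few people who are close by, while a planner who uses a mean-field model sees only a density. The planner solves a forward-backward system of equations and hands the resulting velocity field to everybody. Two things can go wrong.
\begin{itemize}
\item The velocity field may be a critical point of the risk without being a minimum. A crowd can sometimes lower its risk by splitting into clusters that stay out of each other's personal space.
\item A finite crowd may do better than its mean-field model, because pedestrians who see each other can step aside one by one.
\end{itemize}
In this paper we give a condition that excludes the first possibility, and under that condition we determine the size of the second.

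Mean-field games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. Lachapelle and Wolfram \cite{LW} used them to model local crowd aversion. Aurell and Djehiche \cite{AD} gave each of $N$ pedestrians a personal space of radius $r$, described by a kernel $\phi$, through the risk term
\begin{equation}
\E\Big[\int_0^T\frac1{N-1}\sum_{l\ne i}\phi(X^i_t-X^l_t)\,dt\Big].
\end{equation}
Their main result \cite[Theorem 4.2]{AD} is a sufficient maximum principle for the mean-field type limit. It rests on a convexity hypothesis, which they identify with positive definiteness of the aversion term \cite[Proposition 4.2]{AD}. For one crowd this means that the Fourier transform $\F\phi$ is nonnegative. The transform of the indicator of a ball changes sign, and it still does after a narrow mollification, so the hypothesis excludes the personal space that motivates the model. They also show that mean-field solutions are approximately optimal in finite crowds \cite[Theorems 3.3 and 4.1]{AD}. There $r$ is fixed, no rate is given, and all members of a crowd use the same feedback of their own position.

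Both questions have been studied since. Cirant and Porretta \cite{CP} showed that diffusion compensates for a mild lack of monotonicity in local couplings. Lacker \cite{La} proved convergence of cooperative problems with full information, and algebraic rates were found in \cite{CDJS,DDJ}. For smooth costs the rate is $1/N$ under convexity \cite{JL}, and also in the region of strong regularity \cite{CJMS}. For costs that are Lipschitz in the Wasserstein distance, and without any convexity, Munoz \cite{Mu} obtained the optimal rates $N^{-1/2}\sqrt{\log N}$ for $d=2$ and $N^{-1/d}$ for $d\ge3$. The constants in all these rates depend on derivatives of the kernel, and already its Lipschitz constant is of order $r^{-d-1}$. Shrinking interaction ranges are treated for noncooperative players in \cite{Ca,FGL}, where $r$ decreases slowly enough for a personal space to contain many players. Approximate equilibria between large teams with fixed interactions are constructed in \cite{Fu,SKM}.

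Our contributions are as follows. As in \cite{AD} the control set is compact. We assume in addition that the drift is bounded, that the noise is bounded and uniformly elliptic, and that the initial positions are independent with bounded densities. We also ask that the Hamiltonian grow quadratically from its minimum, which is automatic when the control set is convex and the drift is affine in the control.
\begin{itemize}
\item The maximum principle is sufficient when $\F\phi(\xi)\ge-\delta(1+|\xi|^2)$ with $\delta$ small (Theorem \ref{thm:main}(i)). For a nonnegative kernel of unit mass and radius $r$ this holds with $\delta$ of order $r^2$. The power $|\xi|^2$ cannot be raised, and the noise cannot be removed (Section \ref{sec:threshold}).
\item For small $\delta$, and kernels of radius $r$ and height $O(r^{-d})$, the same feedback is optimal in the finite crowd up to $C\ve_{N,r}$, against all strategies with full information (Theorem \ref{thm:main}(ii)). The rate $\ve_{N,r}$ is defined in Table \ref{tab}. The constant $C$ depends on neither $N$ nor $r$, and the kernel may be discontinuous. The rate is attained for all large $N$ and all small $r$ (Theorem \ref{thm:sharp}).
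\item Both statements hold for several crowds. They hold for the optimal control problem of \cite{AD}, and also for the game between crowds with a nonsymmetric aversion matrix.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
 & $d=1$ & $d=2$ & $d\ge3$\\ \hline
$\ve_{N,r}$ & $N^{-1}$ & $N^{-1}\log(1+\min\{N,1/r\})$ & $\min\{r^{2-d}N^{-1},\,N^{-1/(d-1)}\}$\\
$\sup_r\ve_{N,r}$ & $N^{-1}$ & $N^{-1}\log(1+N)$ & $N^{-1/(d-1)}$
\end{tabular}
\caption{The error of the maximum principle for $N$ pedestrians and radius $r\in(0,1]$.}
\label{tab}
\end{table}

The admissible size of $\delta$ depends on the data, including the time horizon. Kernels with a large $\delta$ and unbounded controls are not covered.

The first statement follows from a short energy estimate in the spirit of \cite{CP}. Most of the work lies in the second, where a personal space may be empty most of the time. We compare the crowd with independent pedestrians through relative entropy \cite{JW} and a modulated energy \cite{Se,BJW}. Decomposing an empirical measure along successive conditional laws is a device from large deviations \cite{DE}, and conditioning on a block of particles is familiar from entropic de Finetti theorems \cite{BH}. The new estimate is Lemma \ref{lem:field}. It bounds the singular field felt by a pedestrian under an arbitrary strategy, with the exact dependence on $N$ and $r$.

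Section \ref{sec:prelim} collects the tools that we quote. Section \ref{sec:single} presents the model and the result for one crowd. Section \ref{sec:multi} treats several crowds and contains the main theorem. An example on the torus in Section \ref{sec:example} shows its sharpness. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Fix $T>0$ and write $\bN=\{1,\dots,N\}$. The state space $\X$ is $\R^d$ or $\T^d=\R^d/\mathbb Z^d$. On the torus, $|z|$ is the distance to the origin and frequencies belong to $2\pi\mathbb Z^d$. We write $\F f(\xi)=\int e^{-i\xi\cdot x}f(x)dx$, $\langle f,f'\rangle=\int ff'$ and $\|f\|_{H^1}^2=\|f\|_2^2+\|\nabla f\|_2^2$. The centered Gaussian density with covariance $t\,\mathrm{Id}$, periodized if $\X=\T^d$, is $g_t$.

Probability measures are identified with their densities. The relative entropy satisfies
\begin{equation}\label{eq:pinsker}
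\|\sqrt\nu-\sqrt m\|_2^2\le\Ent(\nu|m),\qquad \|\nu-m\|_1^2\le2\Ent(\nu|m).
\end{equation}
If $\nu_l$ is the conditional law of $Y^l$ given $Y^1,\dots,Y^{l-1}$, the chain rule reads
\begin{equation}\label{eq:chain}
\Ent\big(\mathcal L(Y^1,\dots,Y^n)\,\big|\,m^1\otimes\dots\otimes m^n\big)=\sum_{l=1}^n\E\Ent(\nu_l|m^l).
\end{equation}

We fix a bound $B$ for all drifts and make the following assumption on the noise.
\begin{itemize}
\item[(A1)] $\sigma:[0,T]\times\X\to\R^{d\times d}$ is bounded, continuous, and Lipschitz in $x$ uniformly in $t$, and $\sigma\sigma^T\ge\sigma_0^2\,\mathrm{Id}$ for some $\sigma_0>0$.
\end{itemize}
For a Borel field $v$ with $|v|\le B$, the equation $dX_t=v(t,X_t)dt+\sigma(t,X_t)dW_t$ has a unique weak solution. Let $P^v_{s,t}$ be its transition operators. By \cite[Theorem 1.2(i),(ii)]{MPZ}, periodized if $\X=\T^d$, they have densities that satisfy
\begin{equation}\label{eq:gauss}
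q^v(s,x;t,y)+\sqrt{t-s}\,|\nabla_xq^v(s,x;t,y)|\le Cg_{c(t-s)}(x-y),\qquad 0\le s<t\le T.
\end{equation}
The constants in this section depend only on $d,T,B$ and the bounds in (A1).

We use two classical facts \cite{Kr1,Kr2}. First, for $f\in C_c^\infty$ and a source $f'\in L^2\cap L^\infty$, the equation
\[
\partial_sw+\tfrac12\mathrm{Tr}[\sigma\sigma^T\nabla^2w]+v\cdot\nabla w+f'=0,\qquad w(t)=f,
\]
has a unique solution in the parabolic Sobolev spaces $W^{1,2}_n$, $2\le n<\infty$. Second, It\^o's formula applies to $w$ along every process
\begin{equation}\label{eq:ito}
dX_t=\beta_tdt+\sigma(t,X_t)dW_t,\qquad \beta\text{ progressively measurable},\quad|\beta|\le B.
\end{equation}
In particular $w(s)=P^v_{s,t}f+\int_s^tP^v_{s,u}f'(u)du$.

Let $X,X'$ be two processes of the form \eqref{eq:ito} on the same filtered space, driven by independent Wiener processes. Given two fields $v,v'$, put $\alpha_t=\beta_t-v(t,X_t)$ and $\alpha'_t=\beta'_t-v'(t,X'_t)$. For bounded Borel $\chi$ on $\X^2$ and $\chi_u=(P^v_{u,t}\otimes P^{v'}_{u,t})\chi$,
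\begin{equation}\label{eq:duhamel}
\E\chi(X_t,X'_t)=\E\chi_s(X_s,X'_s)+\E\int_s^t\big(\alpha_u\cdot\nabla_x\chi_u+\alpha'_u\cdot\nabla_y\chi_u\big)(X_u,X'_u)\,du.
\end{equation}
For tensor products of test functions this is It\^o's product rule. The general case follows by the monotone class theorem and \eqref{eq:gauss}. By truncation, the formula also holds for Lipschitz functions of $x$ alone if $X_s$ is integrable.

Finally, let $\eta_s\in L^2(\X)$ and $F\in L^2([s,T]\times\X;\R^d)$, and suppose that
\begin{equation}\label{eq:weak}
\langle\eta_t,f\rangle=\langle\eta_s,P^v_{s,t}f\rangle+\int_s^t\langle F_u,\nabla P^v_{u,t}f\rangle du,\qquad f\in C_c^\infty,\ t\in[s,T].
\end{equation}
Then
\begin{equation}\label{eq:energy}
\int_s^T\|\eta_t\|_{H^1}^2dt\le C\Big(\|\eta_s\|_2^2+\int_s^T\|F_t\|_2^2dt\Big).
\end{equation}
Indeed, the equation $\partial_t\eta=\frac12\nabla\cdot(\sigma\sigma^T\nabla\eta)-\nabla\cdot\big((v-\frac12\nabla\cdot(\sigma\sigma^T))\eta+F\big)$ has bounded coefficients. Its variational solution satisfies \eqref{eq:energy}, by testing with the solution itself and using Gronwall's lemma. Testing with $P^v_{\cdot,t}f$ shows that it satisfies \eqref{eq:weak}, which determines $\eta_t$.

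\section{Single-crowd model for crowd aversion}\label{sec:single}

\subsection{The particle picture}

A crowd of $N\ge2$ pedestrians moves according to
\begin{equation}\label{eq:sde}
dX^i_t=b(t,X^i_t,a^i_t)dt+\sigma(t,X^i_t)dW^i_t,\qquad i\in\bN.
\end{equation}
A \emph{strategy} $a$ consists of a filtered probability space with independent Wiener processes $W^i$, progressively measurable $A$-valued controls $a^i$, and adapted processes $X^i$ that solve \eqref{eq:sde}. A control may thus depend on the past of the whole crowd and on extra randomness. We assume the following.
\begin{itemize}
\item[(A2)] $A\subset\R^d$ is compact, and $b$ is continuous with $|b|\le B$.
\item[(A3)] The initial positions are independent, with a density $m_0\le L_0$ of finite second moment. The final cost $\Psi$ is Lipschitz.
\item[(A4)] The kernel $\phi$ is even and Borel, and $|\phi|\le Lg_{r^2}$ for some $r\in(0,1]$.
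\end{itemize}
The normalized indicator of the ball of radius $r$ satisfies (A4) with $L=L(d)$, and so do its mollifications at scales below $r$. The risk per pedestrian is
\begin{equation}
J^N(a)=\frac1N\sum_{i=1}^N\E\Big[\int_0^T\Big(\frac12|a^i_t|^2+\frac1{N-1}\sum_{l\ne i}\phi(X^i_t-X^l_t)\Big)dt+\Psi(X^i_T)\Big].
\end{equation}
Constants may depend on $d$, $T$ and the bounds in the assumptions. They never depend on $N$, on $r$ or on the strategy.

The first lemma says that pedestrians with bounded drifts cannot cluster, however they coordinate.

\begin{lemma}\label{lem:density}
Let $X^0,\dots,X^n$ be of the form \eqref{eq:ito}, with independent Wiener processes and with independent initial positions whose densities are bounded by $L_0$. There is $K\ge1$, depending only on $d,T,B,L_0$ and \textup{(A1)}, with the following properties. For every $t$, the vector $(X^0_t,\dots,X^n_t)$ has a density, each $X^l_t$ has a density bounded by $K$, and
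\begin{equation}\label{eq:product}
\E\prod_{l=1}^n\psi_l(X^0_t-X^l_t)\le K^{n+1}\prod_{l=1}^n\|\psi_l\|_1\qquad\text{for all Borel }\psi_l\ge0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:density}.
\end{proof}

\subsection{The mean-field type control problem}

A \emph{mean-field strategy} is a strategy for one pedestrian. If $m_t$ is the density of its position, its risk is
\begin{equation}
J(a)=\E\Big[\int_0^T\frac12|a_t|^2dt+\Psi(X_T)\Big]+\int_0^T\langle\phi*m_t,m_t\rangle dt.
\end{equation}
A crowd of $N$ independent copies has risk $J^N=J(a)$. The local risk $J_{\rm loc}$ of \cite{LW} has $\|m_t\|_2^2$ in place of $\langle\phi*m_t,m_t\rangle$.

A pedestrian \emph{follows} a Borel feedback $\hat a:[0,T]\times\X\to A$ if $a_t=\hat a(t,X_t)$. We then write $\hat b(t,x)=b(t,x,\hat a(t,x))$, and $\hat P$, $\hat q$, $\hat m_t$ for the transition operators, their densities and the density of $X_t$. With $V=2\phi*\hat m$, the adjoint equation of \cite{AD} is
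\[
\partial_tp+\tfrac12\mathrm{Tr}[\sigma\sigma^T\nabla^2p]+\hat b\cdot\nabla p+\tfrac12|\hat a|^2+V=0,\qquad p(T)=\Psi.
\]
We use its mild solution
\begin{equation}\label{eq:adjoint}
p(s)=\hat P_{s,T}\Psi+\int_s^T\hat P_{s,t}\big(\tfrac12|\hat a(t)|^2+V(t)\big)dt,
\end{equation}
which has a bounded gradient by \eqref{eq:gauss}. Let $H(t,x,a)=\frac12|a|^2+b(t,x,a)\cdot\nabla p(t,x)$.

\begin{definition}[Extremal]\label{def:ext}
Let $\kappa\ge0$. The feedback $\hat a$ is a $\kappa$-extremal if, for almost every $(t,x)$,
\begin{equation}\label{eq:min}
H(t,x,a)-H(t,x,\hat a(t,x))\ge\kappa\,|b(t,x,a)-\hat b(t,x)|^2\qquad\text{for all }a\in A.
\end{equation}
An extremal is a $0$-extremal.
\end{definition}

For $\kappa=0$ this is Pontryagin's condition. Some statements use one more assumption.
\begin{itemize}
\item[(A5)] $A$ is convex and $b(t,x,a)=b_0(t,x)+b_1(t,x)a$, with $b_0,b_1$ bounded and continuous.
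\end{itemize}
Under (A5) the function $H(t,x,\cdot)$ is $1$-strongly convex. For an extremal, the left side of \eqref{eq:min} is then at least $\frac12|a-\hat a(t,x)|^2$. Hence every extremal is a $\kappa$-extremal with $\kappa=(2+2\|b_1\|_\infty^2)^{-1}$.

\subsection{Solutions for a small personal space}

\begin{theorem}\label{thm:single}
Assume \textup{(A1)--(A5)} and $\phi\ge0$. There are $r_0>0$ and $C$ such that the following holds for all $r\le r_0$ and $N\ge2$.
\begin{itemize}
\item[(i)] An extremal $\hat a$ exists. A mean-field strategy minimizes $J$ if and only if it follows $\hat a$ almost everywhere.
\item[(ii)] $0\le J^N(\hat a)-\inf J^N\le C\ve_{N,r}$.
\item[(iii)] If $\int\phi=1$, then $|\inf J^N-\inf J_{\rm loc}|\le C(\ve_{N,r}+r^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (i) and (ii) are the case of one crowd in Corollary \ref{cor:small} below. For (iii), take any mean-field strategy, with drift $\beta$. By \eqref{eq:duhamel} its density satisfies \eqref{eq:weak} with $v=0$ and $F_t=\E[\beta_t|X_t=\cdot\,]m_t$. Lemma \ref{lem:density} and \eqref{eq:energy} give $\int_0^T\|\nabla m_t\|_2^2dt\le C$. Since $\phi$ is even,
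\begin{equation}\label{eq:taylor}
|\F\phi(\xi)-\F\phi(0)|\le\tfrac12|\xi|^2\int|z|^2|\phi(z)|dz\le\tfrac12dLr^2|\xi|^2.
\end{equation}
By Plancherel's theorem $|J(a)-J_{\rm loc}(a)|\le Cr^2$ for all $a$. Now use (i), (ii) and $J^N(\hat a)=J(\hat a)$.
\end{proof}

\begin{remark}
In \cite{AD} the local model is reached by letting first $N\to\infty$ and then $r\to0$. By (iii), the optimal risk converges however the two limits are combined. In the plane the error is $O(N^{-1}\log N+r^2)$.
\end{remark}

\section{Multi-crowd model for crowd aversion}\label{sec:multi}

\subsection{The particle picture}

There are now $M$ crowds of $N$ pedestrians $X^{i,j}$, $i\in\bN$, $j\in\bM$. All of them obey \eqref{eq:sde}, with independent Wiener processes and independent initial positions. Crowd $j$ has its own initial density $m_0^j$ and final cost $\Psi_j$, as in (A3).

For a function $\chi$ on $\X^2$, let $\E^{jk}_t[\chi]$ be the average of $\E\chi(X_t,X'_t)$ over all ordered pairs of distinct pedestrians with $X$ in crowd $j$ and $X'$ in crowd $k$. Put
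\[
\mathcal C_j(a)=\frac1N\sum_{i=1}^N\E\Big[\int_0^T\frac12|a^{i,j}_t|^2dt+\Psi_j(X^{i,j}_T)\Big],\qquad
Q_{jk}(a)=\int_0^T\E^{jk}_t[\phi(x-y)]\,dt.
\]
Given a real matrix $\Lambda=(\lambda_{jk})$, the risk of crowd $j$ is $\mathcal C_j+\sum_k\lambda_{jk}Q_{jk}$. From now on constants may also depend on $M$ and $\max|\lambda_{jk}|$.

\begin{remark}
The multi-crowd risk in \cite{AD} includes the interaction of a pedestrian with itself and divides by $N$ instead of $N-1$. By \eqref{eq:product} this adds a term that does not depend on the strategy and a term $O(1/N)$. The bound \eqref{eq:main} below therefore holds for that convention too.
\end{remark}

Two problems will be treated together. Each has a set $I\subset\bM$ of crowds that may deviate, a symmetric matrix $S$, and the risk
\begin{equation}
J^N_{I,S}(a)=\sum_{j\in I}\mathcal C_j(a)+\sum_{j,k=1}^MS_{jk}Q_{jk}(a).
\end{equation}
\begin{itemize}
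\item[(OC)] The planner's problem. Here $\Lambda$ is symmetric, $I=\bM$ and $S=\frac12(\Lambda+\operatorname{diag}\Lambda)$. This $S$ is the symmetric part of the matrix $\bar\Lambda$ of \cite{AD}.
\item[(G$_j$)] The best response of crowd $j$. Here $\Lambda$ is arbitrary, $I=\{j\}$, $S_{jj}=\lambda_{jj}$, $S_{jk}=S_{kj}=\lambda_{jk}/2$ for $k\ne j$, and all other entries vanish. Then $J^N_{I,S}$ is the risk of crowd $j$.
\end{itemize}

\subsection{The mean-field type model}

A mean-field strategy has one pedestrian for each crowd, with density $m^j_t$. Its risk $J_{I,S}$ is defined as above with $Q_{jk}=\int_0^T\langle\phi*m^k_t,m^j_t\rangle dt$. It equals the risk $J^N_{I,S}$ of $N$ copies of each pedestrian, all independent.

For a feedback $\hat a=(\hat a^1,\dots,\hat a^M)$, define $p_j$ and $H_j$ as in Section \ref{sec:single} from $\hat a^j$, $\Psi_j$ and
\begin{equation}\label{eq:V}
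V_j=2\lambda_{jj}\,\phi*\hat m^j+\sum_{k\ne j}\lambda_{jk}\,\phi*\hat m^k.
\end{equation}
We call $\hat a$ a $\kappa$-extremal if \eqref{eq:min} holds for every crowd. In both problems $V_j=2\sum_kS_{jk}\phi*\hat m^k$ for $j\in I$.

\begin{proposition}\label{prop:exist}
Under \textup{(A1)--(A5)} an extremal exists for every $\Lambda$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:exist}.
\end{proof}

\begin{definition}[Defect]
Let $S_I=(S_{jk})_{j,k\in I}$. The defect of the problem is the smallest $\delta\ge0$ such that the matrix
\begin{equation}
\F\phi(\xi)\,S_I+\delta(1+|\xi|^2)\,\mathrm{Id}
\end{equation}
is positive semidefinite for all frequencies $\xi$.
\end{definition}

The positivity condition in \cite[Proposition 4.2]{AD} says that (OC) on $\R^d$ has defect zero. In general, Plancherel's theorem gives
\begin{equation}\label{eq:garding}
\sum_{j,k\in I}S_{jk}\langle\phi*\eta^k,\eta^j\rangle\ge-\delta\sum_{j\in I}\|\eta^j\|_{H^1}^2.
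\end{equation}

\subsection{An expansion of the risk around an extremal}

In this subsection (A1)--(A4) hold and $\hat a$ is a $\kappa$-extremal. An \emph{$I$-deviation} is a strategy in which all crowds outside $I$ follow $\hat a$. Its distance from $\hat a$ is measured by
\[
\alpha^{i,j}_t=b(t,X^{i,j}_t,a^{i,j}_t)-\hat b^j(t,X^{i,j}_t),\qquad
D_j=\frac1N\sum_{i=1}^N\E\int_0^T|\alpha^{i,j}_t|^2dt,\qquad D=\sum_{j\in I}D_j.
\]
For a mean-field strategy, these quantities and those below are computed from independent copies. Define the centered kernels and the modulated energy by
\begin{align*}
\tilde\phi^{jk}_t(x,y)&=\phi(x-y)-\phi*\hat m^k_t(x)-\phi*\hat m^j_t(y)+\langle\phi*\hat m^k_t,\hat m^j_t\rangle,\\
U&=\sum_{j,k=1}^MS_{jk}\int_0^T\E^{jk}_t[\tilde\phi^{jk}_t]\,dt.
\end{align*}

\begin{lemma}\label{lem:expand}
For every $I$-deviation, $J^N_{I,S}(a)-J_{I,S}(\hat a)=R+U$, where
\[
R=\frac1N\sum_{j\in I}\sum_{i=1}^N\E\int_0^T\Big(H_j(t,X^{i,j}_t,a^{i,j}_t)-H_j\big(t,X^{i,j}_t,\hat a^j(t,X^{i,j}_t)\big)\Big)dt\ \ge\ \kappa D.
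\]
\end{lemma}
\begin{proof}
Let $m^j_t$ be the average of the densities of the pedestrians in crowd $j$. It equals $\hat m^j_t$ for $j\notin I$. Since $S$ is symmetric and $\phi$ is even,
\begin{equation}\label{eq:expandQ}
\sum_{j,k}S_{jk}\big(Q_{jk}(a)-Q_{jk}(\hat a)\big)=U+\sum_{j\in I}\int_0^T\langle V_j(t),m^j_t-\hat m^j_t\rangle dt.
\end{equation}
Take a pedestrian $X$ of crowd $j$. Apply \eqref{eq:duhamel} with $s=0$ to $\Psi_j$ and to $\frac12|\hat a^j(t)|^2+V_j(t)$, and integrate in $t$. By \eqref{eq:adjoint},
\[
\E\Big[\Psi_j(X_T)+\int_0^T\big(\tfrac12|\hat a^j|^2+V_j\big)(t,X_t)dt\Big]=\langle p_j(0),m^j_0\rangle+\E\int_0^T\alpha_t\cdot\nabla p_j(t,X_t)dt.
\]
Hence $\mathcal C_j(a)+\int_0^T\langle V_j(t),m^j_t\rangle dt$ equals $\langle p_j(0),m_0^j\rangle$ plus the $j$-th term of $R$. Subtract the same identity for $\hat a$, sum over $j\in I$ and use \eqref{eq:expandQ}. The bound $R\ge\kappa D$ follows from \eqref{eq:min}, because all positions have densities.
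\end{proof}

It remains to bound $U$ from below.

\begin{proposition}\label{prop:mf}
Every mean-field $I$-deviation satisfies $U\ge-C_0\delta D$. The constant $C_0$ depends only on $d,T,B,L_0$ and \textup{(A1)}.
\end{proposition}
\begin{proof}
Let $\eta^j=m^j-\hat m^j$. By independence, $U=\sum_{j,k\in I}S_{jk}\int_0^T\langle\phi*\eta^k_t,\eta^j_t\rangle dt$. By \eqref{eq:duhamel}, $\eta^j$ satisfies \eqref{eq:weak} with $v=\hat b^j$, $\eta^j_0=0$ and $F_t=\E[\alpha^j_t|X^j_t=\cdot\,]m^j_t$. Lemma \ref{lem:density} gives $\|F_t\|_2^2\le K\E|\alpha^j_t|^2$. Now combine \eqref{eq:energy} and \eqref{eq:garding}.
\end{proof}

\begin{proposition}\label{prop:key}
For every $\theta_0>0$ there are $\delta_1>0$ and $C$, independent of $N$ and $r$, such that if $\delta\le\delta_1$ then every $I$-deviation of the finite crowds satisfies
\[
U\ge-\theta_0D-C\ve_{N,r}.
\]
\end{proposition}
\begin{proof}
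See Appendices \ref{app:field} and \ref{app:key}.
\end{proof}

\subsection{The sufficient maximum principle}

\begin{theorem}[Sufficient maximum principle]\label{thm:main}
Assume \textup{(A1)--(A4)} and let $\hat a$ be a $\kappa$-extremal. Consider \textup{(OC)} or \textup{(G$_j$)}, and let $\delta$ be its defect.
\begin{itemize}
\item[(i)] Every mean-field $I$-deviation satisfies
\[
J_{I,S}(a)-J_{I,S}(\hat a)\ge(\kappa-C_0\delta)D,
\]
where $C_0$ does not depend on $\phi$ or $\Lambda$. In particular $\hat a$ is optimal if $C_0\delta\le\kappa$.
\item[(ii)] Let $\kappa>0$. There are $\delta_1>0$ and $C$, depending only on $\kappa,d,T,B,L_0,L,M,\max|\lambda_{jk}|$ and \textup{(A1)}, with the following property. If $\delta\le\delta_1$, then for all $N\ge2$ every $I$-deviation of the finite crowds satisfies
\begin{equation}\label{eq:main}
J^N_{I,S}(a)-J^N_{I,S}(\hat a)\ge\frac\kappa2D-C\ve_{N,r}.
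\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Recall that $J^N_{I,S}(\hat a)=J_{I,S}(\hat a)$. Combine Lemma \ref{lem:expand} with Proposition \ref{prop:mf} for (i), and with Proposition \ref{prop:key} for $\theta_0=\kappa/2$ for (ii).
\end{proof}

Under our standing assumptions, the conclusion of \cite[Theorem 4.2]{AD} is the case $\delta=\kappa=0$ of (i) for (OC). Inequality \eqref{eq:main} also gives stability: any $I$-deviation that does at least as well as $\hat a$ has $D\le C\ve_{N,r}$.

\begin{corollary}\label{cor:small}
Assume \textup{(A1)--(A5)} and $\phi\ge0$. Extremals exist, and there are $r_0>0$ and $C$ such that the following holds for every extremal $\hat a$, all $r\le r_0$ and all $N\ge2$.
\begin{itemize}
\item[(i)] Let $\lambda_{jj}\ge0$ for all $j$. Then $\hat a$ is a Nash equilibrium of the mean-field type game. In the finite game, no crowd can lower its risk by more than $C\ve_{N,r}$ through a joint deviation with full information.
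\item[(ii)] Let $\Lambda$ be symmetric and $\Lambda+\operatorname{diag}\Lambda$ positive semidefinite. Then a mean-field strategy solves \textup{(OC)} if and only if it follows $\hat a$ almost everywhere. In the finite crowds, $\hat a$ solves \textup{(OC)} up to $C\ve_{N,r}$.
\end{itemize}
\end{corollary}
\begin{proof}
Existence is Proposition \ref{prop:exist}, and (A5) provides $\kappa>0$. In each case $S_I$ is positive semidefinite. Since $\F\phi(0)\ge0$, \eqref{eq:taylor} gives $\delta\le\frac12dL\|S_I\|r^2$. Choose $r_0$ so that this is at most $\min\{\delta_1,\kappa/(2C_0)\}$, and apply Theorem \ref{thm:main}.

If $a$ solves the mean-field problem (OC), then $D=0$ by Theorem \ref{thm:main}(i). So $U\ge0$ by Proposition \ref{prop:mf}, and $R=0$ by Lemma \ref{lem:expand}. Strong convexity of $H_j$ gives $a^j_t=\hat a^j(t,X^j_t)$ almost everywhere.
\end{proof}

\section{An example on the torus}\label{sec:example}

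Consider one crowd on $\T^d$ with $dX^i_t=a^i_tdt+dW^i_t$, where $A$ is the closed unit ball, $m_0=1$ and $\Psi=0$. For $\hat a=0$ we have $\hat m=1$ and $\nabla p=0$. Hence $\hat a=0$ is a $\frac12$-extremal for every bounded even kernel.

\subsection{The condition on the kernel}\label{sec:threshold}

\begin{proposition}\label{prop:unstable}
If $\F\phi(\xi)<-|\xi|^2/4$ at a frequency with $T|\xi|^2\ge8$, then the extremal $\hat a=0$ does not minimize $J$.
\end{proposition}
\begin{proof}
Use the feedback $a=\epsilon\nabla\cos(\xi\cdot x)$. By Duhamel's formula, $m_t=1+\epsilon y(t)\cos(\xi\cdot x)+O(\epsilon^2)$ uniformly, where $y'=-\frac12|\xi|^2y+|\xi|^2$ and $y(0)=0$. Since $m_t-1$ has mean zero,
\begin{equation}\label{eq:second}
J(a)-J(0)=\frac{\epsilon^2}2\Big(\frac{T|\xi|^2}2+\F\phi(\xi)\int_0^Ty^2dt\Big)+O(\epsilon^3).
\end{equation}
Here $y=2(1-e^{-|\xi|^2t/2})$, so $\int_0^Ty^2dt\ge4T-16/|\xi|^2\ge2T$. The bracket is therefore negative.
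\end{proof}

The kernels $\phi(x)=|\xi|^2(1-\cos(\xi\cdot x))$ with large $\xi$ now show that the weight $1+|\xi|^2$ in Theorem \ref{thm:main}(i) cannot be replaced by one of faster growth.

\begin{remark}
Let $\phi=\gamma r^{-d}\phi_1(\cdot/r)$, where $\phi_1$ is the normalized indicator of the unit ball and $\gamma>0$ is a weight like the one in the simulations of \cite{AD}. Then $\delta\le\gamma r^2/2$, so the uniform crowd is optimal if $\gamma r^2\le1/C_0$. For small $r$ there is a frequency of order $1/r$ with $\F\phi(\xi)\le-c\gamma$. Hence the uniform crowd is not optimal once $\gamma r^2$ exceeds another constant, and the theorem finds the correct order of the threshold.

Without noise, \eqref{eq:second} holds with $y=|\xi|^2t$. The bracket is then negative for every fixed $\gamma$ and all small $r$. So Theorem \ref{thm:single}(i) fails for $\sigma=0$.
\end{remark}

\subsection{The error in a finite crowd}

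\begin{theorem}\label{thm:sharp}
In this example there are $c,r_1>0$ and $N_1$, depending only on $d$ and $T$, with the following property. If $N\ge N_1$, $r\le r_1$, and $\phi$ is a bounded even probability density supported in the ball of radius $r$, then
\[
J^N(\hat a)-\inf J^N\ge c\,\ve_{N,r}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

For the normalized indicator of the ball, Theorems \ref{thm:single} and \ref{thm:sharp} show that the gain from full information is of exact order $\ve_{N,r}$, uniformly over large $N$ and small $r$. In the strategy that achieves this order, one half of the crowd uses no control and the other half steers away from it.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:density}}\label{app:density}

Fix $t>0$ and nonnegative $f_0,\dots,f_n\in C_c^\infty$. Let $w_l$ solve
\[
\partial_sw_l+\tfrac12\mathrm{Tr}[\sigma\sigma^T\nabla^2w_l]+B|\nabla w_l|=0,\qquad w_l(t)=f_l.
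\]
To construct it, solve $w_l(s)=P^0_{s,t}f_l+B\int_s^tP^0_{s,u}|\nabla w_l(u)|du$ for $\nabla w_l$ in $L^\infty(0,t;L^2\cap L^\infty)$. By \eqref{eq:gauss} this is a contraction once the norm is given an exponential weight in time. The linear theory then gives the Sobolev regularity needed for It\^o's formula.

The function $w_l$ solves the linear equation with drift $v=B\nabla w_l/|\nabla w_l|$, where $v=0$ if $\nabla w_l=0$. By \eqref{eq:gauss}, $w_l\ge0$ and $w_l(0)\le Cg_{ct}*f_l$. The process $w_l(s,X^l_s)$ has drift $\beta^l\cdot\nabla w_l-B|\nabla w_l|\le0$. These bounded nonnegative supermartingales have zero mutual covariation, so their product is a supermartingale. If $m_0^l$ is the density of $X^l_0$, independence at time zero gives
\[
\E\prod_{l=0}^nf_l(X^l_t)\le\prod_{l=0}^n\langle w_l(0),m_0^l\rangle\le\prod_{l=0}^nC\langle f_l,g_{ct}*m_0^l\rangle.
\]
This inequality passes to indicators of boxes and then to Borel sets. Thus the joint law has a density bounded by $C^{n+1}\prod_l(g_{ct}*m_0^l)(x_l)$. Each $g_{ct}*m_0^l$ is a probability density bounded by $L_0$, and the claims follow with $K=C\max\{1,L_0\}$. The case $t=0$ is immediate. \qed

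\subsection{Proof of Proposition \ref{prop:exist}}\label{app:exist}

This is the usual Schauder argument. Let $\mathcal K$ be the set of $M$-tuples of curves of probability measures that satisfy $m^j_t\le Cg_{ct}*m^j_0$ and are $\frac12$-H\"older with constant $C$ in the bounded Lipschitz norm. It is convex and compact for uniform convergence in that norm. For large $C$ it contains the densities generated by any feedback.

Given $m\in\mathcal K$, define $V_j$ by \eqref{eq:V} with $m$ in place of $\hat m$. These functions are uniformly bounded. The function $H_*(t,x,z)=\min_{a\in A}(\frac12|a|^2+b(t,x,a)\cdot z)$ is $B$-Lipschitz in $z$. By \eqref{eq:gauss}, the equation
\[
p_j(s)=P^0_{s,T}\Psi_j+\int_s^TP^0_{s,t}\big(H_*(t,\cdot,\nabla p_j(t))+V_j(t)\big)dt
\]
is a contraction for $\nabla p_j$ in an exponentially weighted supremum norm. Let $\hat a^j$ be the projection of $-b_1^T\nabla p_j$ onto $A$, which is the minimizer in $H_*$. Let $\hat m\in\mathcal K$ be the densities that it generates.

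The map $m\mapsto\hat m$ is continuous. Indeed, along a convergent sequence in $\mathcal K$, the domination of the densities makes $V_j$ converge pointwise and boundedly. The same is then true of every Picard iterate for $\nabla p_j$, hence of $\nabla p_j$ and of the drifts. By Girsanov's theorem and \eqref{eq:pinsker}, the laws converge in total variation, uniformly in time.

Take a fixed point. Apply \eqref{eq:duhamel} with $v=0$ to the process with drift $\hat b^j$ started from $(s,x)$, and use $H_*(t,x,\nabla p_j)-\hat b^j\cdot\nabla p_j=\frac12|\hat a^j|^2$. This shows that $p_j$ is given by \eqref{eq:adjoint}. So $\hat a$ is an extremal. \qed

\subsection{The field felt by one pedestrian}\label{app:field}

Fix an $I$-deviation. Relabel each crowd by an independent uniform permutation that is known at time zero. This changes neither $U$ nor the $D_j$, so we may assume that positions and controls are exchangeable within each crowd.

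Let $\Pi$ be any set of pedestrians. By Girsanov's theorem we can remove the bounded drifts $\alpha^{i,j}$, $(i,j)\in\Pi$. Under the new measure these pedestrians are independent and have the drifts $\hat b^j$. Since relative entropy decreases under measurable maps,
\begin{equation}\label{eq:entropy}
\Ent\Big(\mathcal L\big((X^{i,j}_t)_{(i,j)\in\Pi}\big)\,\Big|\bigotimes_{(i,j)\in\Pi}\hat m^j_t\Big)\le\frac1{2\sigma_0^2}\sum_{(i,j)\in\Pi}\E\int_0^T|\alpha^{i,j}_u|^2du.
\end{equation}
The right side is at most $CND$, and it is at most $CND_j$ if $\Pi$ lies in crowd $j$.

For $\tau\in(0,1]$, and with $c$ from \eqref{eq:gauss}, let
\begin{equation}
\Gamma=\int_0^{2\tau}u^{-1/2}g_{2cu+r^2}\,du,\qquad\omega=\|\Gamma\|_1=2\sqrt{2\tau}.
\end{equation}
Until the end of Appendix \ref{app:key}, a constant depends on $\tau$ or on the parameter $\theta$ below only if a subscript says so.

Split the integral at $u=r^2$. For $|z|\le1$ this gives $\Gamma(z)\le C\max\{|z|,r\}^{1-d}$ if $d\ge2$, and $\Gamma(z)\le C\log(2/|z|)$ if $d=1$. For $|z|\ge1$ we have $\Gamma\le C$. Consequently
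\begin{equation}\label{eq:Gamma}
\sup_{|z|\ge N^{-1/d}}\Gamma(z)\le CN^{1-1/(2d)},\qquad\int\min\Big\{\Gamma,\frac{\Gamma^2}N\Big\}dz\le C\ve_{N,r}.
\end{equation}
For $d=1$ the second bound holds because $\|\Gamma\|_2\le C$. For $d\ge2$ put
\begin{equation}\label{eq:ell}
\ell=\max\{r,N^{-1/(d-1)}\},
\end{equation}
so that $N\ve_{N,r}$ equals $\log(1+1/\ell)$ if $d=2$ and $\ell^{2-d}$ if $d\ge3$. Use $\Gamma^2/N$ on $\{|z|>\ell\}$. On $\{|z|\le\ell\}$ use $\Gamma^2/N$ if $\ell=r$. Otherwise use $\Gamma$, whose integral there is at most $C\ell=C\ell^{2-d}/N$. Note also that $1/N\le C\ve_{N,r}$ in all cases.

\begin{lemma}\label{lem:field}
Fix a time $t$. Let $X$ and $\alpha$ be the position and the drift deviation at time $t$ of a pedestrian of crowd $j$. Let $Y^1,\dots,Y^n$, with $n\le N/2$, be the positions of other pedestrians, all from one crowd $k$. For a Borel function $G$ with $|G(x,y)|\le\Gamma(x-y)$, put
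\[
F(x)=\frac1N\sum_{l=1}^n\Big(G(x,Y^l)-\int G(x,y)\hat m^k_t(y)dy\Big).
\]
Then for every $\theta\in(0,1]$,
\[
\E\big[|\alpha||F(X)|\big]\le2\theta\,\E|\alpha|^2+C\Big(\omega+\frac{\omega^2}\theta\Big)D+C_{\theta,\tau}\,\ve_{N,r}.
\]
\end{lemma}

\begin{proof}
We drop the index $t$ and recall that $|\alpha|\le2B$. Partition the values of $z=x-y$ into the three regions
\[
\{|z|<N^{-1/d},\ \Gamma>N\},\qquad\{|z|<N^{-1/d},\ \Gamma\le N\},\qquad\{|z|\ge N^{-1/d}\}.
\]
Let $G_e$ and $\Gamma_e$, $e=1,2,3$, be the restrictions of $G$ and $\Gamma$ to these regions, and let $F_e$ be the field built from $G_e$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:regions}
\|\Gamma_1\|_1+N^{-1}\|\Gamma_2\|_2^2+N^{-1}\|\Gamma_3\|_2^2\le C\ve_{N,r}.
\end{equation}
Since $\hat m^k\le K$, we also have
\begin{equation}\label{eq:crude}
|F_e(X)|\le\frac1N\sum_{l=1}^n\Gamma_e(X-Y^l)+K\|\Gamma_e\|_1.
\end{equation}

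\emph{Step 1: close neighbours.} By \eqref{eq:product} and \eqref{eq:crude},
\[
\E|F_1(X)|\le C\|\Gamma_1\|_1,\qquad\E|F_2(X)|^2\le C\big(N^{-1}\|\Gamma_2\|_2^2+\|\Gamma_2\|_1^2\big).
\]
The support of $\Gamma_2$ has volume at most $C/N$, so $\|\Gamma_2\|_1^2\le CN^{-1}\|\Gamma_2\|_2^2$. Therefore
\begin{equation}\label{eq:step1}
\E\big[|\alpha||F_1(X)+F_2(X)|\big]\le\theta\,\E|\alpha|^2+C_\theta\,\ve_{N,r}.
\end{equation}

\emph{Step 2: the far field is rarely large.} Let $Z=N^{-1}\sum_l\Gamma_3(X-Y^l)$. By \eqref{eq:Gamma} we can take $\zeta=c_1N^{1/(2d)}$, with a constant $c_1>0$, such that $\zeta\Gamma_3/N\le1$. Then $\psi=e^{\zeta\Gamma_3/N}-1$ satisfies $\|\psi\|_1\le2\zeta\omega/N$. Expanding the product and using \eqref{eq:product},
\[
\E e^{\zeta Z}=\E\prod_{l=1}^n\big(1+\psi(X-Y^l)\big)\le K(1+K\|\psi\|_1)^n\le Ke^{2K\zeta\omega}.
\]
By \eqref{eq:crude}, $|F_3(X)|>4K\omega$ implies $Z>3K\omega$, and this event has probability at most $Ke^{-K\zeta\omega}$. Since $|F_3|\le CN$,
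\begin{equation}\label{eq:step2}
\E\big[|\alpha||F_3(X)|\mathbf 1_{\{|F_3(X)|>4K\omega\}}\big]\le CNe^{-K\zeta\omega}\le C_\tau/N.
\end{equation}

\emph{Step 3: the far field as a function of $x$.} Let $\nu_l$ be the conditional density of $Y^l$ given $Y^1,\dots,Y^{l-1}$, and let $w_l=\sqrt{\nu_l}-\sqrt{\hat m^k}$. By \eqref{eq:pinsker}, \eqref{eq:chain} and \eqref{eq:entropy}, $\sum_l\E\|w_l\|_2^2\le CND$. Since $\nu_l-\hat m^k=2\sqrt{\hat m^k}\,w_l+w_l^2$, we have $F_3=F'+F''$ with
\begin{align*}
F'(x)&=\frac1N\sum_l\Big(G_3(x,Y^l)-\int G_3(x,y)\nu_l(y)dy\Big)+\frac2N\sum_l\int G_3(x,y)\sqrt{\hat m^k(y)}\,w_l(y)dy,\\
F''(x)&=\frac1N\sum_l\int G_3(x,y)w_l(y)^2dy.
\end{align*}
For each $x$, the first sum in $F'$ is a sum of martingale differences. Its expected squared $L^2(dx)$ norm is therefore at most $\|\Gamma_3\|_2^2/N$. The other two sums are bounded by Young's convolution inequality. With \eqref{eq:regions} we obtain
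\begin{equation}\label{eq:step3}
\E\|F'\|_2^2\le C\ve_{N,r}+C\omega^2D,\qquad\E\|F''\|_1\le C\omega D.
\end{equation}

\emph{Step 4: evaluation at $X$.} Let $\nu$ be the conditional density of $X$ given $Y=(Y^1,\dots,Y^n)$, and let $w=\sqrt\nu-\sqrt{\hat m^j}$. At least $N/2$ pedestrians of crowd $j$ are not among the $Y^l$. Apply \eqref{eq:chain} to $Y$ followed by these pedestrians. By convexity of the entropy and exchangeability, each of them contributes at least $\E\Ent(\nu|\hat m^j)$. So \eqref{eq:entropy} gives
\begin{equation}\label{eq:w}
\E\|w\|_2^2\le\E\Ent(\nu|\hat m^j)\le CD.
\end{equation}
Let $\bar\alpha(x)=\E[\,|\alpha|\mid Y,X=x]\in[0,2B]$, so that $\E\int\bar\alpha^2\nu\le\E|\alpha|^2$. Where $\nu\le4\hat m^j$ we have $\nu\le4K$. Elsewhere $w\ge\sqrt\nu/2$, so $\nu\le4w^2$. Hence
\[
\int\bar\alpha\min\{|F_3|,4K\omega\}\,\nu\,dx\le\theta\int\bar\alpha^2\nu\,dx+\frac K\theta\|F'\|_2^2+8BK\|F''\|_1+32BK\omega\|w\|_2^2.
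\]
The function $F_3$ is determined by $Y$, so the left side has expectation $\E[|\alpha|\min\{|F_3(X)|,4K\omega\}]$. Bound the expectation of the right side by \eqref{eq:step3} and \eqref{eq:w}, and add \eqref{eq:step1} and \eqref{eq:step2}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}\label{app:key}

We express the modulated energy at time $t$ through the positions at the earlier time
\[
s(t)=\tau\max\{\lfloor t/\tau\rfloor-1,0\}.
\]
Thus $s(t)=0$ for $t<2\tau$, and $\tau\le t-s(t)<2\tau$ otherwise. For $u<t$ let $f^j_{u,t}(x)=\hat q^j(u,x;t,\cdot)-\hat m^j_t\in L^2(\X)$. Since $\hat m^j_t=\int\hat q^j(u,x;t,\cdot)\hat m^j_u(x)dx$, this function of $x$ has mean zero under $\hat m^j_u$. Moreover,
\[
\chi^{jk}_{u,t}(x,y):=(\hat P^j_{u,t}\otimes\hat P^k_{u,t})\tilde\phi^{jk}_t(x,y)=\langle\phi*f^k_{u,t}(y),f^j_{u,t}(x)\rangle=\chi^{kj}_{u,t}(y,x).
\]
Apply \eqref{eq:duhamel} on $[s(t),t]$ to each pair of pedestrians and integrate in $t$. This gives $U=U_1+U_2$, where
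\[
U_1=\sum_{j,k}S_{jk}\int_0^T\E^{jk}_{s(t)}\big[\chi^{jk}_{s(t),t}\big]dt
\]
and $U_2$ collects the terms that contain $\alpha$.

\emph{The term $U_2$.} Put
\[
G^{jk}_u(x,y)=\int_{\{t\le T:\ s(t)\le u<t\}}\iint\nabla_x\hat q^j(u,x;t,z)\,\hat q^k(u,y;t,z')\,\phi(z-z')\,dz\,dz'\,dt.
\]
By \eqref{eq:gauss} and (A4), $|G^{jk}_u(x,y)|\le C\Gamma(x-y)$. Fubini's theorem, the symmetry of $S$ and exchangeability give
\begin{equation}\label{eq:U2}
U_2=2\sum_{j,k}S_{jk}\int_0^T\E\Big[\alpha^{1,j}_u\cdot\frac1{N_{jk}}\sum_{Y}\Big(G^{jk}_u(X^{1,j}_u,Y_u)-\int G^{jk}_u(X^{1,j}_u,y)\hat m^k_u(y)dy\Big)\Big]du.
\end{equation}
Here $Y$ runs over the $N_{jk}\in\{N-1,N\}$ pedestrians of crowd $k$ other than $X^{1,j}$. Divide them into at most three blocks of size at most $N/2$, and apply Lemma \ref{lem:field} to each block. After integration in $u$,
\begin{equation}\label{eq:U2bound}
|U_2|\le C\Big(\theta+\sqrt\tau+\frac\tau\theta\Big)D+C_{\theta,\tau}\,\ve_{N,r}.
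\end{equation}

\emph{The term $U_1$.} For $t<2\tau$ the integrand vanishes, because the initial positions are independent. If $T\le2\tau$ there is nothing more to estimate. For $t\ge2\tau$ put
\[
y^j_t=\frac1N\sum_{i=1}^Nf^j_{s(t),t}\big(X^{i,j}_{s(t)}\big).
\]
By \eqref{eq:gauss}, $\|f^j_{s(t),t}(x)\|_2\le C_\tau$ for all $x$. Also $\|\phi\|_1\le L$. Including the diagonal pairs in the averages therefore costs at most $C_\tau/N$, and
\begin{equation}\label{eq:U1}
U_1\ge\sum_{j,k}S_{jk}\,\E\int_{2\tau}^T\langle\phi*y^k_t,y^j_t\rangle dt-\frac{C_\tau}N.
\end{equation}
We claim that
\begin{equation}\label{eq:y}
\E\int_{2\tau}^T\|y^j_t\|_{H^1}^2dt\le C_\tau\Big(D_j+\frac1N\Big).
\end{equation}
Consider an interval $\mathcal I=[s+\tau,s+2\tau)\cap[0,T]$ on which $s(t)=s>0$. Let $\Phi(x)=(\hat q^j(s,x;t,\cdot))_{t\in\mathcal I}$. By \eqref{eq:gauss}, and by \eqref{eq:energy} started at time $s+\tau$, the map $\Phi$ takes values in the Hilbert space $L^2(\mathcal I;H^1)$ and is bounded by $C_\tau$. Let $\nu_i$ be the conditional density of $X^{i,j}_s$ given $X^{1,j}_s,\dots,X^{i-1,j}_s$. On $\mathcal I$,
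\[
y^j=\frac1N\sum_i\Big(\Phi(X^{i,j}_s)-\int\Phi\,\nu_i\Big)+\frac1N\sum_i\int\Phi\,(\nu_i-\hat m^j_s).
\]
The first sum consists of martingale differences, so its expected squared norm is at most $C_\tau/N$. That of the second is at most $C_\tau N^{-1}\sum_i\E\|\nu_i-\hat m^j_s\|_1^2\le C_\tau D_j$, by \eqref{eq:pinsker}, \eqref{eq:chain} and \eqref{eq:entropy}. Summing over the at most $T/\tau$ intervals proves \eqref{eq:y}.

By \eqref{eq:garding} and \eqref{eq:y}, the terms of \eqref{eq:U1} with $j,k\in I$ add up to at least $-C_\tau\delta(D+1/N)$. In every other term one of the two crowds follows $\hat a$, so the corresponding $D_j$ is zero. By the Cauchy--Schwarz inequality such a term is bounded in absolute value by
\[
C_\tau(D+1/N)^{1/2}N^{-1/2}\le\theta D+C_{\theta,\tau}/N.
\]

\emph{Conclusion.} Together with \eqref{eq:U2bound}, this gives for $\delta\le1$
\[
U\ge-\Big(C\theta+C\sqrt\tau+C\frac\tau\theta+C_\tau\delta\Big)D-C_{\theta,\tau}\,\ve_{N,r}.
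\]
Choose first $\theta$, then $\tau$, and then $\delta_1\le1$, so that the bracket is at most $\theta_0$ for $\delta\le\delta_1$. None of these choices involves $N$ or $r$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

In this proof constants depend only on $d$ and $T$. We use Lemma \ref{lem:expand} and repeat the computation leading to \eqref{eq:U2} with $s(t)=0$ for all $t$, without relabelling. For every strategy,
\begin{equation}\label{eq:exact}
J^N(a)-J^N(0)=\frac1N\sum_i\E\int_0^T\Big(\frac12|a^i_t|^2+\frac2{N-1}\sum_{l\ne i}a^i_t\cdot G_t(X^i_t-X^l_t)\Big)dt,
\end{equation}
where $G_t=\int_0^{T-t}\nabla g_{2u}*\phi\,du$. The function $G_t$ is odd and $\|G_t\|_1\le C$.

\emph{Step 1: a strategy.} Let $n=\lfloor N/2\rfloor$ and $\vartheta\in(0,1)$. The first $n$ pedestrians use the control zero. The others use $a^i_t=v_t(X^i_t)$, where
\[
F_t(x)=\frac1{N-1}\sum_{l=1}^nG_t(x-X^l_t),\qquad v_t=-\frac{\vartheta F_t}{\max\{1,|F_t|\}}.
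\]
This strategy is obtained from independent Brownian motions by Girsanov's theorem. The first $n$ pedestrians remain independent Brownian motions with uniform marginals. Given their paths, the others are independent and have a common density $\rho_t$, which satisfies
\[
\rho_t-1=-\int_0^t\nabla\cdot\big(g_{t-s}*(v_s\rho_s)\big)ds.
\]
By \eqref{eq:gauss}, $\rho\le C$. Since $\|\nabla g_t\|_1\le Ct^{-1/2}$, it follows that $\|\rho-1\|_\infty\le C\vartheta$ and $\|\rho-1\|_2\le C\|v\|_2$, with norms taken over $[0,T]\times\T^d$. Take $\vartheta$ so small that $\frac12\le\rho\le2$. Because $\int G_t=0$, the right side of \eqref{eq:exact} equals
\[
\frac{N-n}N\,\E\int_0^T\!\!\int\rho_t\Big(\frac12|v_t|^2+2v_t\cdot F_t+2\,\frac{N-n-1}{N-1}\,v_t\cdot G_t*(\rho_t-1)\Big)dx\,dt.
\]
Let $h(z)=\min\{|z|,|z|^2\}$. Then $v\cdot F=-\vartheta h(F)$ and $|v|^2\le\vartheta^2h(F)$. So the double integral is at most $(-\vartheta+C\vartheta^2)\iint h(F)$. The law of $F_t(x)$ does not depend on $x$. For a small fixed $\vartheta$ we therefore get
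\begin{equation}\label{eq:gain}
J^N(0)-J^N(a)\ge\frac\vartheta4\int_0^T\E h(F_t(0))\,dt.
\end{equation}

\emph{Step 2: a moment bound.} Let $O\subset\T^d$ be a symmetric set on which $|G_t|\le N-1$. Let $Z$ be the sum $F_t(0)$ restricted to those $l$ with $X^l_t\in O$. Since $G_t$ is odd, $\E[F_t(0)|Z]=Z$. The convex function that equals $|z|^2$ for $|z|\le1$ and $2|z|-1$ otherwise lies between $h$ and $2h$. By Jensen's inequality, $\E h(F_t(0))\ge\frac12\E h(Z)$.

The summands of $Z$ are independent, centered and bounded by one. Hence
\[
\mu:=\E|Z|^2=\frac n{(N-1)^2}\int_O|G_t|^2dz\le\|G_t\|_1\le C,\qquad\E|Z|^4\le\mu+3\mu^2\le C\mu.
\]
For $\zeta\ge1$ we have $|z|^2\le\zeta h(z)+|z|^4/\zeta^2$. Taking expectations with a large constant $\zeta$ gives $\E h(Z)\ge c\mu$. Thus
\begin{equation}\label{eq:lower}
\E h(F_t(0))\ge\frac cN\int_O|G_t|^2dz.
\end{equation}

\emph{Step 3: the size of $G_t$.} Let $t\le T/2$, and let $\mathcal G$ be the mean-zero Green function of $-\Delta$ on $\T^d$. Then
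\[
G_t=\phi*\nabla\mathcal G-\phi*g_{2(T-t)}*\nabla\mathcal G,
\]
and the second term is bounded by a constant.

If $d=1$, then $G_t$ is bounded and we take $O=\T$ for large $N$. For $r\le1/8$,
\[
\|G_t\|_2\ge|\F G_t(2\pi)|=\frac{1-e^{-4\pi^2(T-t)}}{2\pi}\,|\F\phi(2\pi)|\ge c.
\]

If $d\ge2$, then $\nabla\mathcal G(z)=-c_dz/|z|^d+O(1)$ near the origin, with $c_d>0$. For $|y|\le r\le|z|/2$, the vector $(z-y)/|z-y|^d$ has length at most $C|z|^{1-d}$, and its component along $z$ is at least $c|z|^{1-d}$. Since $\phi$ is a probability density, there is $z_0>0$ such that
\[
c|z|^{1-d}\le|G_t(z)|\le C|z|^{1-d}\qquad\text{for }2r\le|z|\le z_0.
\]
With $\ell$ from \eqref{eq:ell}, take $O=\{C_1\ell\le|z|\le z_0\}$. Here $C_1\ge2$ is a constant so large that $|G_t|\le N-1$ on $O$. If $N$ is large and $r$ is small, then $\ell$ is small and
\[
\int_O|G_t|^2dz\ge c\int_{C_1\ell}^{z_0}u^{1-d}du\ge c'N\ve_{N,r}.
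\]
In every dimension, \eqref{eq:lower} gives $\E h(F_t(0))\ge c\,\ve_{N,r}$ for $t\le T/2$. Inserting this in \eqref{eq:gain} completes the proof. \qed

\end{document}
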